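# The optimal additive constant in asymptotic entropic uncertainty relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ orthogonal measurements on an $N$-dimensional Hilbert space and ask for the strongest lower bound on the sum of their Shannon entropies that any choice of bases can provide. Random bases are known to give $(L-1)\ln N-O(L)$. We prove that for every fixed $L\ge2$, as $N\to\infty$ through all integers, the optimal bound equals $(L-1)\ln N-\kappa_L+o(1)$. The constant is given by a variational formula for sums of independent random phases. In particular $\kappa_2=\kappa_3=0$, $\kappa_4=3-4\ln2$, $\kappa_5=4-5\ln2$, and $\kappa_L=(L-1)(1-\gamma)-\ln(eL/4)+o(1)$ as $L\to\infty$, where $\gamma$ is the Euler constant.

The main tool is a probabilistic construction of approximately unbiased bases whose transition matrices have submatrices of small norm, and whose overlaps behave locally like independent phases.

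## I. Introduction

An entropic uncertainty relation bounds from below the total entropy of several measurements, independently of the measured state. For two bases in dimension $N$ such relations go back to Deutsch [1] and to Maassen and Uffink [2]. The best possible bound is then $\ln N$, and mutually unbiased bases attain it. Surveys can be found in [3, 4].

For $L\ge3$ bases the bound cannot exceed $(L-1)\ln N$, but unbiasedness no longer guarantees a value close to this [5, 6]. Strong relations were obtained for random bases in [7, 8]. Adamczak, Latała, Puchała and Życzkowski [9] proved that Haar distributed bases give $(L-1)\ln N-CL$, which answered a question of Wehner and Winter [3] on the leading term. They also asked for more precise information on the additive constants. For Haar bases and fixed $L$ these constants were recently studied in [10], where the value for two bases was shown to be $1-\gamma$.

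Here we determine how far the relation of [9] can be improved when the bases are arbitrary. For each fixed $L$ we find the optimal bound up to an error vanishing as $N\to\infty$ (Theorem 4). To the best of our knowledge, for $L\geq 3$ the published estimates in high dimension placed it only between the Haar value and $(L-1)\ln N$. It follows from our formula that Haar bases are not optimal for any fixed $L$. It also follows that no choice of bases allows a universal constant $C$ smaller than $1-\gamma$ (Corollary 5).

The upper bound comes from superpositions of a few vectors of one basis. By a convexity argument, such states lose the least entropy when their overlaps with the other bases are independent phases. Most of the work lies in finding bases for which this happens for *every* bounded set of vectors, and for which no other state has lower entropy. As in [9], we control the other states through norms of submatrices. Independence of the phases is obtained by combining the Galois conjugates of a random system of quadratic bases with multiplicative characters.

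Section II fixes notation and recalls the known bounds. The constant $\kappa_L$ is introduced in Section III. The main theorem is proved in Section IV, using bases constructed in Section V. Section VI contains open questions, and the technical proofs are in the Appendices.

## II. Entropic uncertainty relations

Let $(u^{(l)}_i)_{i=1}^N$, $l=1,\dots,L$, be orthonormal bases of $\mathbb C^N$. A unit vector $\psi$ defines probability vectors $p^{(l)}_i=|\langle u^{(l)}_i|\psi\rangle|^2$. For any finite nonnegative sequence $w$ put $H(w)=-\sum_a w_a\ln w_a$. We study the quantity
$$B_L(N)=\max_{\text{bases}}\ \min_{\psi}\ \sum_{l=1}^L H(p^{(l)}).$$
Taking $\psi=u^{(1)}_1$ shows that $B_L(N)\le(L-1)\ln N$. The following result is proved in [9].

**Theorem 1.** *There is a universal constant $C$ such that $L$ independent Haar bases satisfy $\min_\psi\sum_l H(p^{(l)})\ge(L-1)\ln N-CL$ with probability tending to one as $N\to\infty$.*

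The entropy of a random state is concentrated around $\ln N-(1-\gamma)$ [7, 11]. Hence, for Haar bases and fixed $L$, a basis vector gives with high probability
$$\min_\psi\sum_l H(p^{(l)})\le(L-1)\ln N-(L-1)(1-\gamma)+o(1).\tag{1}$$

We regard $y\in\mathbb C^N$ as a random variable on $\{1,\dots,N\}$ with the uniform measure, and write $\|y\|_p=(\mathbb E|y|^p)^{1/p}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. With $\varphi(t)=t\ln t$ define
$$\Phi(y)=\mathbb E\,\varphi(|y|^2),\qquad \Phi_+(y)=\mathbb E\max\{\varphi(|y|^2),0\},\qquad Y_l\psi=\big(\sqrt N\langle u^{(l)}_i|\psi\rangle\big)_{i=1}^N .$$
Then $\|Y_l\psi\|_2=\|\psi\|$, and for unit vectors
$$H(p^{(l)})=\ln N-\Phi(Y_l\psi).\tag{2}$$

Let $P_{l,I}$ be the projection onto the span of $\{u^{(l)}_i:i\in I\}$. Thus $\|P_{j,I}P_{l,J}\|$ is the norm of the $I\times J$ submatrix of the transition matrix between two bases.

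From now on $c,C$ denote positive constants which may depend on $L$ and on other fixed parameters, but not on the dimension or the state.

## III. Entropy of sums of random phases

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent and uniform on the unit circle. For a finite nonnegative sequence $w$ set
$$\mathcal E(w)=\mathbb E\,\varphi\Big(\Big|\sum_a\sqrt{w_a}\,\varepsilon_a\Big|^2\Big),$$
and define
$$\kappa_L=\sup_w\big[(L-1)\,\mathcal E(w)-H(w)\big],\tag{3}$$
where the supremum runs over all finite probability vectors. The choice $w=(1)$ gives $\kappa_L\ge0$.

The next lemma serves both directions of the main theorem. Part (a) is an instance of the comparison principle for bisubharmonic functions used in sharp Khinchin inequalities [12].

**Lemma 2.** *(a) Let $T_a\ge0$ be independent square integrable variables with means $w_a$, independent of the phases. Then*
$$\mathbb E\,\varphi\Big(\Big|\sum_a\sqrt{T_a}\,\varepsilon_a\Big|^2\Big)\ge\mathcal E(w).$$

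*(b) Let $\sum_aw_a\le1$. Divide the entries of $w$ into $L$ groups, and let $w^{(j)}$ be $w$ without the $j$-th group. Then*
$$\sum_{j=1}^L\mathcal E(w^{(j)})-H(w)\le\kappa_L .$$

For exponential $T_a$ the sum in (a) is a complex Gaussian variable. Thus $\mathcal E(w)\le1-\gamma$ for every probability vector, and $\kappa_L$ is finite.

**Proposition 3.** *For $2\le L\le5$ we have $\kappa_L=\max\{0,\,L-1-L\ln2\}$. For every $L\geq 2$ we have $\kappa_L<(L-1)(1-\gamma)$, and as $L\to\infty$,*
$$\kappa_L=(L-1)(1-\gamma)-\ln(eL/4)+o(1).$$

Both statements are proved in Appendix A.

## IV. Optimal asymptotic uncertainty relations

Our main result is the following.

**Theorem 4.** *For every fixed $L\ge2$,*
$$\lim_{N\to\infty}\big[(L-1)\ln N-B_L(N)\big]=\kappa_L .$$

Combining it with Proposition 3 and (1) gives a comparison with Theorem 1.

**Corollary 5.** *(a) For fixed $L\ge2$ and $N\to\infty$, the number $B_L(N)$ exceeds the minimal entropy sum of Haar bases, with high probability, by at least $(L-1)(1-\gamma)-\kappa_L-o(1)$. The constant in this gain is positive, and it equals $\ln(eL/4)+o(1)$ for large $L$.*

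*(b) Let $C_0$ be a real number. Bases satisfying*
$$\min_\psi\frac1L\sum_lH(p^{(l)})\ge\frac{L-1}L\ln N-C_0$$
*exist for every fixed $L$ and all sufficiently large $N$ if and only if $C_0\ge1-\gamma$.*

The proof of Theorem 4 is based on the following proposition, established in Section V and Appendices C and D.

**Proposition 6.** *Fix $L\geq2$ and put $n=250L$, $\alpha=10L/(n+1)$, $\beta=9/(n+1)$. For all large primes $q$ there are $L$ bases in dimension $N=q^{n+1}$ with the following properties.*

*(A) If $j\ne l$ and $|I|,|J|\le N^{1-\beta}$, then $\|P_{j,I}P_{l,J}\|\le N^{-c}$.*

*(B) If $j\ne l$ and $\psi$ is a combination of at most $N^\alpha$ vectors of the $l$-th basis, then $\|Y_j\psi\|_4\le C\|\psi\|$.*

*(C) Fix $j$ and $k$. For each $q$ choose any $k$ distinct vectors $u_1,\dots,u_k$ from the bases other than the $j$-th one. Then $(Y_ju_1,\dots,Y_ju_k)$ converges in law to $(\varepsilon_1,\dots,\varepsilon_k)$ as $q\to\infty$.*

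We also need two lemmas, proved in Appendix B.

**Lemma 7.** *Let $N\geq2$, let $\|y\|_2$ and $\|z\|_2$ be bounded by a constant, and fix $p>2$. Then*
$$|\Phi(y+z)-\Phi(y)|\le C\min\{\|z\|_p,\ \|z\|_2\ln N\}.\tag{4}$$
*If $\|y\|_4$ is also bounded by a constant, then*
$$\Phi(y+z)\le\Phi(y)+\Phi_+(z)+C\|z\|_2 .\tag{5}$$

**Lemma 8.** *Fix $L$ and $\theta\in(0,1)$. If $N\le M\le N+N^{1-\theta}$, then $B_L(N)\ge B_L(M)-o(1)$ as $N\to\infty$.*

*Proof of Theorem 4.* **Upper bound on $B_L(N)$.** Take arbitrary bases and fix a probability vector $w=(w_1,\dots,w_k)$. Choose independent uniform indices $i_1,\dots,i_k$ and put
$$\psi=\sum_a\sqrt{w_a}\,\varepsilon_a\,u^{(1)}_{i_a}.$$
For fixed $l\ge2$ and $i$, the variables $T_a=w_aN|\langle u^{(l)}_i|u^{(1)}_{i_a}\rangle|^2$ are independent with means $w_a$. By Lemma 2(a), $\mathbb E\,\Phi(Y_l\psi)\ge\mathcal E(w)$.

Two indices coincide with probability at most $k^2/N$, and $\Phi(Y_l\psi)\le k\ln(kN)$ always holds. Hence some realization with distinct indices satisfies
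$$\sum_{l\ge2}\Phi(Y_l\psi)\ge(L-1)\mathcal E(w)-o(1),$$
with an error independent of the bases. This realization is a unit vector with $H(p^{(1)})=H(w)$. Using (2) and optimizing over $w$, we get $B_L(N)\le(L-1)\ln N-\kappa_L+o(1)$.

**Lower bound for $N=q^{n+1}$.** Take the bases of Proposition 6 and a unit vector $\psi$. By (2) we have to show that
$$\sum_j\Phi(Y_j\psi)\le\ln N+\kappa_L+o(1).\tag{6}$$

Let $I_l=\{i:p^{(l)}_i>N^{-\alpha}\}$, so that $|I_l|\le N^\alpha$. Put
$$\psi_l=P_{l,I_l}\psi,\qquad \psi^{(j)}=\sum_{l\ne j}\psi_l,\qquad \zeta=\psi-\sum_l\psi_l,\qquad b=\|\zeta\|^2 .$$
Let $w$ list the numbers $p^{(l)}_i$ with $i\in I_l$, $l\le L$, and let $a$ be their sum. Expanding $\|\zeta\|^2$ and using (A) gives $a+b=1+O(N^{-c})$.

The vectors $Y_j\psi_j$ and $Y_j(\psi^{(j)}+\zeta)$ have disjoint supports, and $\|Y_j\psi^{(j)}\|_4\le C$ by (B). Therefore (5) yields
$$\sum_j\Phi(Y_j\psi)\le a\ln N+R+\sum_j\Phi_+(Y_j\zeta)+C\sqrt b,\tag{7}$$
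where
$$R=\sum_j\Phi(Y_j\psi^{(j)})-H(w).$$

We first estimate the contribution of $\zeta$. Since $\zeta=(\psi-\psi_j)-\psi^{(j)}$,
$$\|Y_j\zeta\|_\infty\le N^{(1-\alpha)/2}+CN^{1/4}\le CN^{(1-\alpha)/2}.$$
The set $J_j$ on which $|Y_j\zeta|^2>2N^\beta$ has at most $N^{1-\beta}$ elements. The operator $\sum_jP_{j,J_j}$ has the same norm as the block matrix $(P_{j,J_j}P_{l,J_l})_{j,l}$, so by (A) its norm is at most $1+LN^{-c}$. Splitting the coordinates according to $J_j$, we obtain
$$\sum_j\Phi_+(Y_j\zeta)\le b\,\big(1-\alpha+L\beta+o(1)\big)\ln N .$$
Recall that $\alpha>L\beta$. Since $C\sqrt b-cb\ln N\le C'/\ln N$, inequality (7) becomes
$$\sum_j\Phi(Y_j\psi)\le\ln N+R+o(1).$$

It remains to show that $\limsup R\le\kappa_L$ along any sequence of states. We may assume $R\ge0$, and then $H(w)\le C$ by (B). Fix a small $\eta>0$ and delete from all $\psi_l$ the terms of weight below $\eta$. Their total weight is at most $C/\ln(1/\eta)$. The deletion does not increase $H(w)$. By (B) and (4) it changes each $\Phi(Y_j\psi^{(j)})$ by at most $C/\sqrt{\ln(1/\eta)}$.

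At most $L/\eta$ terms remain. Passing to a subsequence, we may assume that their number in each basis is constant and that their coefficients converge. The limiting weights $\bar w$ have sum at most one, and we group them by basis. Property (C), with the uniform integrability provided by (B), gives $\Phi(Y_j\psi^{(j)})\to\mathcal E(\bar w^{(j)})$. By Lemma 2(b),
$$\limsup R\le\kappa_L+C/\sqrt{\ln(1/\eta)} .$$
Letting $\eta\to0$ proves (6).

**Lower bound for all $N$.** For large $x$ the interval $[x,x+x^{3/5}]$ contains a prime [13]. Take such a prime $q$ for $x=N^{1/(n+1)}$. Then $M=q^{n+1}$ satisfies the assumption of Lemma 8 with $\theta=1/(3n+3)$, which completes the proof. ∎

## V. Construction of the bases

Let $q$ be a large prime and $\omega=e^{2\pi i/q}$. For $x\in\mathbb F_q^*$ and $r,s\in\mathbb F_q$ put
$$v^x(r,s)=q^{-1/2}\big(\omega^{x(rz^2+sz)}\big)_{z\in\mathbb F_q}\in\mathbb C^q .$$
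For fixed $x$ these vectors form the standard mutually unbiased bases, labelled by $r$ [14].

Fix disjoint sets $R_1,\dots,R_L\subset\mathbb F_q$ of size $\lfloor q/L\rfloor$. For every $l$ and every word $s$ over $\mathbb F_q$ of length less than $n$, including the empty word, choose a *label* $r_l(s)\in R_l$ uniformly and independently. For a word $s$ of length $m\le n$ define
$$v^x_{l,s}=\bigotimes_{t=1}^m v^x\big(r_l(s_{<t}),s_t\big),\qquad s_{<t}=(s_1,\dots,s_{t-1}).$$
Two words of equal length have the same label at the first position where they differ. So for fixed $x,l,m$ we obtain an orthonormal basis. Bases with different $l$ are unbiased, because the sets $R_l$ are disjoint. Product bases in which one factor depends on the others appear for instance in [15].

For $j\ne l$ and $s,\sigma\in\mathbb F_q^n$, the evaluation of quadratic Gauss sums gives
$$q^{n/2}\langle v^x_{j,\sigma}|v^x_{l,s}\rangle=\pm\,\omega^{x f_{l,s}(\sigma)},\qquad f_{l,s}(\sigma)=-\sum_{t=1}^n\frac{(s_t-\sigma_t)^2}{4\big(r_l(s_{<t})-r_j(\sigma_{<t})\big)} .\tag{8}$$
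The sign does not depend on $x$, because $n$ is even.

These bases fail (C), since the phase in (8) is quadratic in $s_n$ and its third difference vanishes. We remove such relations by using all values of $x$ at once.

For every $l$ and $s\in\mathbb F_q^n$ choose a multiplicative character $\chi_{l,s}$ of $\mathbb F_q^*$, uniformly and independently of everything else. Set $\chi_{l,s}(0)=1$ and $v^0_{l,s}=v^1_{l,s}$. Our final vectors are
$$u^{(l)}_{s,\tau}=q^{-1/2}\sum_{x\in\mathbb F_q}\chi_{l,s}(x)\,\omega^{x\tau}\,|x\rangle\otimes v^x_{l,s},\qquad s\in\mathbb F_q^n,\ \tau\in\mathbb F_q .\tag{9}$$
For each $l$ they form an orthonormal basis in dimension $N=q^{n+1}$.

Each of the properties (A), (B), (C) will be derived from an event whose probability tends to one, and this proves Proposition 6. We treat (C) here. Character sums have been used before to build approximately unbiased bases [16], and independence statements of this type go back to the study of Paley tournaments [17].

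We need the Weil bound [18, Theorem 5.41]. If $z_1,\dots,z_k\in\mathbb F_q$ are distinct and the multiplicative characters $\chi_1,\dots,\chi_k$ are not all trivial, then
$$\Big|\sum_{\tau\notin\{z_1,\dots,z_k\}}\ \prod_a\chi_a(z_a-\tau)\Big|\le k\sqrt q .\tag{10}$$

*Proof of property (C).* By the Chernoff bound, with probability tending to one, for each $j$ every character equals $\chi_{j,\sigma}$ for at most a fraction $3/q$ of the words $\sigma$. Assume that this holds.

Write $u_a=u^{(l_a)}_{s^a,\tau_a}$, and put
$$z_a(\sigma)=\tau_a+f_{l_a,s^a}(\sigma),\qquad \chi_{a}^{\sigma}=\chi_{l_a,s^a}\,\overline{\chi_{j,\sigma}} .$$
By (8) and (9),
$$Y_ju_a(\sigma,\tau)=\pm q^{-1/2}\sum_{x\ne0}\chi^\sigma_a(x)\,\omega^{x(z_a(\sigma)-\tau)}+O(q^{-1/2}).$$
If $\chi_a^\sigma$ is nontrivial and $\tau\ne z_a(\sigma)$, the sum is a Gauss sum of modulus $\sqrt q$, and
$$Y_ju_a(\sigma,\tau)=g_a(\sigma)\,\overline{\chi_a^\sigma}\big(z_a(\sigma)-\tau\big)+O(q^{-1/2}),\qquad |g_a(\sigma)|=1.\tag{11}$$
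Thus (11) holds outside a fraction $O(1/q)$ of the pairs $(\sigma,\tau)$.

We claim that for $a\ne b$ the equality $z_a(\sigma)=z_b(\sigma)$ holds for at most a fraction $2/q$ of the words $\sigma$. If $(l_a,s^a)=(l_b,s^b)$, then $\tau_a\neq\tau_b$ and it never holds. Otherwise let $t$ be the last position at which the pairs (label, letter) of the two words differ. The terms of (8) after position $t$ cancel in $z_a-z_b$. For fixed $\sigma_{<t}$, what remains is a nonconstant polynomial in $\sigma_t$ of degree at most two. This proves the claim.

Now fix integers $m_1,\dots,m_k$, not all zero, with $|m_a|\le h$. At most $h^2$ characters have order at most $h$. So for all but a fraction $O(1/q)$ of the words $\sigma$, the points $z_a(\sigma)$ are distinct and every $\chi^\sigma_a$ has order greater than $h$. For such $\sigma$, raise the main terms in (11) to the powers $m_a$ and multiply them. By (10), the product has mean $O(q^{-1/2})$ over $\tau$.

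All nontrivial Fourier coefficients of the joint law of the main terms therefore tend to zero. Weyl's criterion gives (C). ∎

## VI. Concluding remarks

For a fixed number of measurements in high dimension, the optimal uncertainty bound is determined by superpositions of boundedly many vectors of a single basis, up to an arbitrarily small error. For $L=2,3$ one vector suffices, and for $L=4,5$ the extremal states are equal superpositions of two vectors. Such superpositions were already known to be minimizers for unbiased bases in dimension three [3, 19]. For large $L$, about $L/4$ vectors with equal weights are asymptotically extremal.

We do not know whether the supremum in (3) is always attained at a uniform vector. Our proof gives no explicit rate in Theorem 4 and is not uniform in $L$. Finally, the bases (9) are random and only approximately unbiased. It remains open whether, for general $L$, the constant $\kappa_L$ can be reached by explicit or by exactly unbiased bases.

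## Appendix A: Proofs of Lemma 2 and Proposition 3

Let $G(s,t)=\mathbb E\,\varphi(|\sqrt s+\sqrt t\,\varepsilon_1|^2)$. For $t<s$, the Fourier series of $\ln|\sqrt s+\sqrt te^{i\vartheta}|^2$ begins with $\ln s+2\sqrt{t/s}\cos\vartheta$. Multiply by $s+t+2\sqrt{st}\cos\vartheta$ and average. By symmetry and continuity,
$$G(s,t)=(s+t)\ln\max\{s,t\}+2\min\{s,t\}.$$
For $s>0$ the function $G(s,\cdot)$ is twice differentiable, and
$$0\le\partial_t^2G(s,t)=\frac{(t-s)_+}{t^2}\le\frac1{4s}.\tag{A1}$$
The function $G(0,\cdot)=\varphi$ is convex as well.

*Proof of Lemma 2.* (a) Condition on all terms except the $a$-th one. By convexity of $G(s,\cdot)$, replacing $T_a$ by $w_a$ does not increase the expectation. Repeat this for every $a$.

(b) For $t>0$ consider $g(z)=G(|z|^2,t)-\varphi(|z|^2)$ on $\mathbb C$. In the variable $s=|z|^2$, the function $s\,\partial_sg$ equals $s(1+\ln(t/s))$ for $s\le t$ and equals $t$ for $s\ge t$. It is nonnegative and nondecreasing, so $g$ is subharmonic. Adding an independent term $\sqrt{w_a}\varepsilon_a$ to the argument of $g$ therefore does not decrease its expectation.

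This means that the increment of $\mathcal E$ caused by appending an entry can only grow when more entries are present. The same then holds for appending a group. Writing $w^{\le j}$ for the first $j$ groups, we get
$$\mathcal E(w)-\mathcal E(w^{(j)})\ge\mathcal E(w^{\le j})-\mathcal E(w^{\le j-1}).$$
Summation over $j$ gives $\sum_j\mathcal E(w^{(j)})\le(L-1)\mathcal E(w)$. The case $w=0$ is trivial. If $w$ has sum $a\in(0,1]$, then
$$(L-1)\mathcal E(w)-H(w)=a\big[(L-1)\mathcal E(w/a)-H(w/a)\big]+La\ln a\le\kappa_L .\qquad∎$$

*Proof of Proposition 3.* Put $m=L-1$ and $F(w)=m\mathcal E(w)-H(w)$. Let $w_1$ be the largest entry of $w$.

**The case $m\le4$.** For $0\le t\le1/2$ let
$$f(t)=F(1-t,t)=m\big(\ln(1-t)+2t\big)-H(1-t,t).$$
We have $f'(1/2)=0$ and $f''(t)=\frac{1-(m+1)t}{t(1-t)^2}$. So $f$ is convex on an initial interval and nondecreasing on the rest. Its maximum is the larger of $f(0)=0$ and $f(1/2)=L-1-L\ln2$.

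Now take any $w$. If $w_1<1/4$, then $F(w)\le m(1-\gamma)-\ln4\le f(1/2)$, because $4(\ln2-\gamma)<\ln2$.

Suppose that $1/4\le w_1<1$. Put $t=1-w_1$, $u=\min\{1,w_1/t\}\ge1/3$ and $\rho=\sum_{a\ge2}(w_a/t)^2\le u$. The variable $S=|\sum_{a\ge2}\sqrt{w_a}\varepsilon_a|^2$ has mean $t$ and variance $t^2(1-\rho)$. By (A1),
$$\mathcal E(w)=\mathbb E\,G(w_1,S)\le\mathcal E(w_1,t)+\frac{t(1-\rho)}{8u}.$$
The Shannon entropy dominates the collision entropy, so
$$H(w)-H(w_1,t)\ge t\ln\frac1\rho\ge\frac{2t(1-\rho)}{1+\rho}\ge\frac{t(1-\rho)}{2u}.$$
Hence $F(w)\le F(w_1,t)\le\max f$, which proves the first statement.

**General $m$.** Let $\Delta(w)=1-\gamma-\mathcal E(w)$, so that
$$m(1-\gamma)-\kappa_L=\inf_w\,[m\Delta(w)+H(w)].\tag{A2}$$
Let $\xi,\xi'$ be independent standard exponential variables. By Lemma 2(a), applied conditionally, and by strict convexity of $G(s,\cdot)$ on $(s,\infty)$,
$$\mathcal E(w)\le\mathbb E\,G((1-w_1)\xi',w_1)<\mathbb E\,G((1-w_1)\xi',w_1\xi)=1-\gamma .$$
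The second expression is continuous in $w_1$. So $\Delta(w)$ is bounded away from zero whenever $w_1$ is. Since $H(w)\ge\ln(1/w_1)$, the infimum (A2) is positive.

Next we show that, with $Q=\sum_aw_a^2$,
$$\Delta(w)=(1/4+o(1))\,Q\qquad\text{as }w_1\to0.\tag{A3}$$
We use an integral representation in the manner of Haagerup [20]. For the Bessel function $J_0$, a change of variables gives
$$\int_0^\infty\Big(J_0(r\sqrt s)-1+\tfrac14r^2s\,\mathbf 1_{r\le1}\Big)\frac{dr}{r^3}=\tfrac18\varphi(s)+c_0s$$
with an absolute constant $c_0$. Average this over $s=\xi$ and over $s=|\sum_a\sqrt{w_a}\varepsilon_a|^2$, and subtract:
$$\Delta(w)=8\int_0^\infty\Big(e^{-r^2/4}-\prod_aJ_0(\sqrt{w_a}\,r)\Big)\frac{dr}{r^3}.$$

On $[0,1]$ we have $\ln J_0(u)=-u^2/4-u^4/64+O(u^6)$ and $\ln J_0(u)\le-u^2/4$. So for $r\le w_1^{-1/2}$ the integrand divided by $Q$ is dominated by $Cre^{-r^2/4}$, and it tends to $re^{-r^2/4}/64$. This range contributes $(1/4+o(1))Q$. For larger $r$, the bound $|J_0(u)|\le e^{-c\min\{u^2,1\}}$ gives a contribution $O(e^{-c/w_1})=o(Q)$. This proves (A3).

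Let $m\to\infty$. The uniform vector on $\lceil m/4\rceil$ points shows that (A2) is at most $1+\ln(m/4)+o(1)$. Near-minimizers therefore have $\Delta(w)\to0$, and hence $w_1\to0$. For them,
$$m\Delta(w)+H(w)\ge(1-o(1))\,mQ/4-\ln Q\ge1+\ln(m/4)-o(1).\qquad∎$$

## Appendix B: Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* The function $f(z)=\varphi(|z|^2)$ satisfies $|\nabla f(z)|=2|z|\,\big|1+\ln|z|^2\big|$. This is at most $C(1+|z|^{2-2/p})$, so Hölder's inequality gives the first bound in (4). For $|z|\le C\sqrt N$ it is at most $C(1+|z|)\ln N$, which gives the second bound.

We prove (5) by a pointwise estimate. If $|z|\le1+|y|$, then $f(y+z)\le f(y)+C|z|(1+|y|)^{3/2}$. Otherwise $f(y+z)\le f(z)+C|y||z|^{3/2}$ and $f(y)+|z|\ge0$. In both cases
$$f(y+z)\le f(y)+\max\{f(z),0\}+C|z|(1+|y|)^{3/2}+C|y||z|^{3/2}.$$
By Hölder's inequality, the last two terms have expectations at most $C\|z\|_2$ and $C\|y\|_4\|z\|_2^{3/2}$. ∎

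*Proof of Lemma 8.* Take optimal bases of $\mathbb C^M$, and let $Y_l$ and $\Phi$ refer to dimension $M$. Put $d=M-N$, which we may assume positive, and $p=2/(1-\theta)$. Then $d\le M^{2/p}$.

There is a $d$-dimensional subspace $E$ such that
$$\|Y_lz\|_p\le C\|z\|\qquad\text{for all }z\in E,\ l\le L.\tag{B1}$$
This follows from the standard argument of [21]. On the unit sphere, $\|Y_lz\|_p$ has bounded mean and Lipschitz constant $M^{1/2-1/p}$. It therefore exceeds $C+t$ with probability at most $2\exp(-ct^2M^{2/p})$. For a random subspace, a union bound over a $1/2$-net with $5^{2d}$ points gives (B1).

Fix $l$ and a set $D$ of $d$ indices, and let $P=P_{l,D}$. By (B1) and Hölder's inequality, $\|Pz\|\le\delta\|z\|$ on $E$, where $\delta=CM^{-\theta^2/2}$. Let $W$ be an isometry from the range of $P$ onto $E$. For a unit vector $\psi\in E^\perp$ put
$$y=(1-P)\psi,\qquad z=WP\psi,\qquad T\psi=y+z-Pz .$$
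We have $\|y\|^2+\|z\|^2=1$ and $|\langle y|z\rangle|=|\langle\psi|Pz\rangle|\le\delta$. So the linear map $T:E^\perp\to\ker P$ has all singular values $1+O(\delta)$. Its unitary polar factor $V$ satisfies $\|V-T\|=O(\delta)$.

The vectors $V^*u^{(l)}_i$, $i\notin D$, form an orthonormal basis of the $N$-dimensional space $E^\perp$. The entropy of $\psi$ in this basis is $\ln M-\Phi(Y_lV\psi)$. With $a=\|P\psi\|^2$, the bounds (4) and (B1) give
$$\Phi(Y_lV\psi)\le\Phi(Y_ly)+C\sqrt a+C\delta\ln M .$$
Jensen's inequality on $D$ gives
$$\Phi(Y_l\psi)\ge\Phi(Y_ly)+a\ln(aM/d)\ge\Phi(Y_ly)+\theta a\ln M-\sqrt a .$$
Thus $\Phi(Y_lV\psi)\le\Phi(Y_l\psi)+C/\ln M$. For each $l$, the entropy of $\psi$ in the new basis is at least its entropy in the old one minus $o(1)$. Summing over $l$ ends the proof. ∎

## Appendix C: Norms of submatrices

We prove property (A), beginning with a moment bound that is also used in Appendix D. Let $b\in(\mathbb C^q)^{\otimes m}$, and let $(r_t,s_t)$ be independent and uniform in $R_j\times\mathbb F_q$. Then
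$$\mathbb E\,\Big|q^{m/2}\Big\langle\bigotimes_{t=1}^mv^x(r_t,s_t)\Big|b\Big\rangle\Big|^4\le(4L)^m\|b\|^4.\tag{C1}$$
Indeed, letting the $r_t$ range over all of $\mathbb F_q$ costs a factor of at most $(2L)^m$. The average then equals the sum of $b(z_1)b(z_2)\overline{b(z_3)b(z_4)}$ over quadruples for which the unordered pairs $\{z_1,z_2\}$ and $\{z_3,z_4\}$ agree in every coordinate. This sum is at most $2^m\|b\|^4$.

For a set $J$ of words of equal length, let $P^x_{l,J}$ project onto the span of $\{v^x_{l,s}:s\in J\}$. The *children* of a word are its extensions by one letter. The next lemma uses Maurey's empirical method scale by scale, as in the study of subsampled Fourier matrices [22, 23].

**Lemma 9.** *With probability tending to one, the following holds for all $x$, $j\ne l$ and $t<n$. Let $J\subset\mathbb F_q^t$ have at most $q^{t-6}$ elements, and let $I\subset\mathbb F_q^{t+1}$ contain at most $2q^{1-1/n}$ children of each word. Then*
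$$\|P^x_{j,I}\,(P^x_{l,J}\otimes1)\|^2\le Cq^{-1/(2n)}\ln q .$$

*Proof.* Fix $x,j,l,t$ and condition on the labels of words shorter than $t$. Put $M=q^t$ and $K=q^{t-6}$.

For $b\in\mathbb C^q$, let $|b|_r$ be the largest norm of a projection of $b$ onto the span of at most $2q^{1-1/n}$ of the vectors $v^x(r,s)$, $s\in\mathbb F_q$. This is a norm, and $|b|_r\le\|b\|$. For $r$ uniform in $R_j$, the Cauchy–Schwarz inequality and (C1) give
$$\mathbb E|b|_r^2\le\delta\|b\|^2,\qquad\delta=\sqrt{8L}\,q^{-1/(2n)} .$$

A unit vector in the range of $P^x_{l,J}\otimes1$ has the form $\sum_{s\in J}v^x_{l,s}\otimes b_s$. Define
$$y_\sigma=\sum_s\vartheta_{\sigma s}b_s\in\mathbb C^q,\qquad\vartheta_{\sigma s}=\sqrt M\langle v^x_{j,\sigma}|v^x_{l,s}\rangle .$$
Then $|\vartheta_{\sigma s}|=1$, $\sum_\sigma\|y_\sigma\|^2=M$ and $\|y_\sigma\|\le\sqrt K$. It suffices to show, for all such arrays $y$, that
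$$\sum_\sigma|y_\sigma|^2_{r_j(\sigma)}\le C\delta M\ln q .\tag{C2}$$

Fix a scale $\lambda=2^h/q\le\sqrt K$, with $h\ge0$ an integer. Let $e_z$ denote the standard basis of $\mathbb C^q$. By Cauchy–Schwarz, $y$ lies in the convex hull of the $4qM$ arrays
$$\big(\iota\sqrt{2qK}\,\vartheta_{\sigma s}e_z\big)_\sigma,\qquad\iota\in\{\pm1,\pm i\},\ s\in\mathbb F_q^t,\ z\in\mathbb F_q .$$
Sample $T=\lceil Cq^4K\lambda^{-2}\ln q\rceil$ of them independently with mean $y$, and let $y'$ be their average. Hoeffding's inequality in each coordinate shows that, with positive probability,
$$\max_\sigma\|y_\sigma-y'_\sigma\|\le\lambda/q.\tag{C3}$$
Let $\mathcal N_\lambda$ be the set of all averages of $T$ such arrays. It does not depend on the labels $r_j(\sigma)$, $\sigma\in\mathbb F_q^t$, and $\ln|\mathcal N_\lambda|\le Cq^4K\lambda^{-2}\ln^2q$.

For $y'\in\mathcal N_\lambda$ let $\Sigma=\{\sigma:\lambda/2\le\|y'_\sigma\|\le3\lambda\}$. A sum $X$ of independent variables with values in $[0,1]$ satisfies $\mathbb P(X\ge2\mathbb EX+u)\le e^{-u}$. Apply this to the variables $|y'_\sigma|^2_{r_j(\sigma)}/(9\lambda^2)$, $\sigma\in\Sigma$, with $u=q^5K/\lambda^2\ge q^5$. With probability at least $1-e^{-q^5/2}$, every $y'\in\mathcal N_\lambda$ satisfies
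$$\sum_{\sigma\in\Sigma}|y'_\sigma|^2_{r_j(\sigma)}\le2\delta\sum_{\sigma\in\Sigma}\|y'_\sigma\|^2+9M/q .$$

Under (C3), the set $\Sigma$ contains all $\sigma$ with $\lambda<\|y_\sigma\|\le2\lambda$, and $\|y'_\sigma\|\le2\|y_\sigma\|$ on $\Sigma$. So the words at this scale contribute at most $C\delta M$ to (C2). There are $O(\ln q)$ scales, and the words with $\|y_\sigma\|\le1/q$ contribute at most $M/q^2$. A union bound over $\lambda,x,j,l,t$ ends the proof. ∎

*Proof of property (A).* For $I\subset\mathbb F_q^n$ let $I_t$ be the set of its prefixes of length $t$. Call $I$ *regular* if, for each $t$, the numbers of children in $I_{t+1}$ of the words of $I_t$ differ by at most a factor of two.

Every set splits into $O(\ln^nq)$ regular parts, by a standard regularization (cf. [24]). One first splits according to the dyadic size of the number of children of the prefix of length $n-1$. One then does the same inside each part for length $n-2$, and so on. Later splits keep entire subtrees together, so they do not affect the earlier ones.

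Let $I,J$ be nonempty regular sets with at most $q^{n-8}$ elements. The densities $d_I(t)=|I_t|/q^t$ and $d_J(t)=|J_t|/q^t$ start at one, do not increase, and lose at most a factor $q$ in one step. Let $t_*$ be the first time at which one of them is at most $q^{-6}$. By symmetry assume that it is $d_J$.

Then $d_I(t_*)>q^{-7}$, while $d_I(n)\le q^{-8}$. Hence $d_I(t+1)\le q^{-1/n}d_I(t)$ for some $t\ge t_*$. By regularity, $I_{t+1}$ and $J_t$ satisfy the assumptions of Lemma 9. Since $P^x_{j,I}\le P^x_{j,I_{t+1}}\otimes1$ and $P^x_{l,J}\le P^x_{l,J_t}\otimes1$, the lemma bounds $\|P^x_{j,I}P^x_{l,J}\|$. Summing over the regular parts, we obtain for large $q$
$$\|P^x_{j,I}P^x_{l,J}\|\le q^{-1/(5n)}\qquad\text{whenever }|I|,|J|\le q^{n-8}.$$

Finally, if $s\in J$, the vector (9) lies in the range of $\bigoplus_xP^x_{l,J}$. A set of at most $N^{1-\beta}=q^{n-8}$ indices $(s,\tau)$ involves at most $q^{n-8}$ words. The same bound therefore holds for the bases (9). ∎

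## Appendix D: Fourth moments

We prove property (B). Put $K=N^\alpha=q^{10L}$. The first $n/5$ letters of a word $s\in\mathbb F_q^n$ form its *head*. Let $\tilde v^x_{l,s}$ be the product of the last $4n/5$ factors of $v^x_{l,s}$. For words with a common head these vectors are orthonormal.

**Lemma 10.** *With probability tending to one, for all $x,l$ and all coefficients $(c_s)$ with at most $K$ nonzero entries,*
$$\Big\|\sum_sc_s\tilde v^x_{l,s}\Big\|^2\le7\sum_s|c_s|^2 .$$

*Proof.* Fix $l$. Call two words *close* if their pairs (label, letter) agree in at least $3n/5$ of the last $4n/5$ positions. If $s,s'$ are not close, then $|\langle\tilde v^x_{l,s}|\tilde v^x_{l,s'}\rangle|\le q^{-n/10}$.

Fix $s$ and condition on its labels. A given different head has an extension close to $s$ with probability at most
$$2^nq^{n/5}|R_l|^{-3n/5}\le Cq^{-2n/5}.$$
These events are independent for different heads. So six such heads exist with probability at most $(Cq^{-n/5})^6$. By a union bound over $s$, with probability tending to one every word has at most five of them.

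Normalize $\sum|c_s|^2=1$ and expand the squared norm. Pairs with a common head contribute $1$. For heads $h\ne h'$, let $W_{hh'}$ be the set of words with head $h$ that are close to some word with head $h'$, and put $m_{hh'}=\sum_{s\in W_{hh'}}|c_s|^2$. The pairs in $W_{hh'}\times W_{h'h}$ contribute at most $\sqrt{m_{hh'}m_{h'h}}$ in absolute value, and
$$\sum_{h\ne h'}\sqrt{m_{hh'}m_{h'h}}\le\sum_{h\ne h'}m_{hh'}\le5 .$$
No remaining pair is close, so the rest contributes at most $Kq^{-n/10}\le1$. ∎

*Proof of property (B).* Fix $j\ne l$. Condition on the labels and characters of the $l$-th basis, assuming the conclusion of Lemma 10 for this basis. Condition also on the labels $r_j$ of words shorter than $n/5$. Let $\|\cdot\|_*$ be the $L^4$ norm with respect to the remaining randomness and a uniform index $(\sigma,\tau)$.

Fix a unit vector $\psi$ which is a combination of at most $K$ vectors of the $l$-th basis. Write $\psi=\sum_x|x\rangle\otimes\psi_x$, where $\psi_x=\sum_sc^x_sv^x_{l,s}$ has at most $K$ terms. Then
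$$Y_j\psi(\sigma,\tau)=\sum_x\overline{\chi_{j,\sigma}(x)}\,\omega^{-x\tau}y_x(\sigma),\qquad y_x(\sigma)=q^{n/2}\langle v^x_{j,\sigma}|\psi_x\rangle .$$

Given the head of $\sigma$, unbiasedness gives
$$y_x(\sigma)=q^{2n/5}\Big\langle\tilde v^x_{j,\sigma}\Big|\sum_s\vartheta_sc^x_s\tilde v^x_{l,s}\Big\rangle$$
with fixed numbers $\vartheta_s$ of modulus one. The last $4n/5$ pairs (label, letter) of $\sigma$ are independent and uniform in $R_j\times\mathbb F_q$. So (C1) and Lemma 10 give $\|y_x\|_*\le C\|\psi_x\|$.

An unordered pair in $\mathbb F_q^*$ is determined by its sum and product. Hence the fourth moment over $(\chi_{j,\sigma},\tau)$ of the part of $Y_j\psi$ with $x\ne0$ is at most $2(\sum_x|y_x|^2)^2$. Adding the term $x=0$ and using Minkowski's inequality, we get
$$\|Y_j\psi\|_*^2\le C\sum_x\|y_x\|_*^2\le C.\tag{D1}$$

It remains to pass from expectation to a bound uniform in $\psi$. The quantity $\|Y_j\psi\|_4^4$ is a quartic form in the coordinates of $\psi$ in the $l$-th basis. Its $N^4$ coefficients are the means over $(\sigma,\tau)$ of products $Y_ju_1\,Y_ju_2\,\overline{Y_ju_3\,Y_ju_4}$, where $u_1,\dots,u_4$ belong to that basis.

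By (8) and (9), $|Y_ju_a|\le\sqrt q$. Grouping the words $\sigma$ by their heads, we write each coefficient as an average of $q^{n/5}$ independent variables bounded by $q^2$. By Hoeffding's inequality, with probability at least $1-CN^4e^{-cq^2}$, every coefficient is within $q^{3-n/10}$ of its expectation.

The coordinates of $\psi$ have $\ell_1$ norm at most $\sqrt K$. Together with (D1) this gives, simultaneously for all admissible $\psi$,
$$\|Y_j\psi\|_4^4\le C+K^2q^{3-n/10}=C+q^{3-5L}\le C+1 .\qquad∎$$
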